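# Exact Interval Expressions and the Dependency Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every real rational function whose partial derivatives do not vanish on a box is identically equal to an expression in the four arithmetic operations whose naive interval evaluation gives the exact range on every subbox. In the interior of the box the condition is also necessary for order-preserving functions, functions of one variable, and generic polynomials. Every rational function regular on the box, monotone or not, has an expression whose overestimation is at most ε times the width of the argument. As an application, we determine the open boxes of real Bellman equations of order at least three on which direct methods can be exact. Both existence theorems fail for expressions containing exp and log.

**MSC codes:** 65G40, 65G30, 14P10, 46J10

## Introduction

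Interval arithmetic treats different occurrences of a variable as independent. It therefore overestimates ranges, by an amount that depends on how the function is written. This *dependency problem* goes back to Moore [2] and raises a basic question: how much of the overestimation belongs to the function, and how much can be removed by rewriting?

Litvinov and Sobolevskiĭ [1] found a setting with no overestimation. Over an idempotent semiring, and more generally over a positive one, interval arithmetic solves the Bellman equation $X=AX\oplus B$ exactly. Over the nonnegative reals this recovers a theorem of Barth and Nuding [3]. In [1] the phenomenon is attributed to two properties: the operations are monotone and all elements are positive.

We show that over the real field positivity is not needed, and that monotonicity is essentially necessary. The main results are as follows.

- A rational function whose partial derivatives do not vanish on a box has an expression that is exact on all subboxes (Theorems 1 and 2). Outside an explicit degenerate class, which contains $x_1x_2$, the converse holds (Theorem 3).
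- *Every* rational function regular on a box has an expression whose overestimation on each subbox is at most ε times the width of that subbox (Theorem 4).
- Real Bellman equations of order at least three admit exact direct methods precisely when the entries of the closure matrix and of the solution do not vanish (Theorem 5).

The range of a monotone function is of course determined by its values at two corners. The point is that one algebraic identity, evaluated blindly, produces this range on all subboxes. No maxima, minima, midpoints or subdivisions are used. This is what allows us to pass to arbitrary functions in Theorem 4.

The classical sufficient condition for exactness is that each variable occur once [2]. Factorization schemes that reduce overestimation are studied, e.g., in [4]. On the negative side, Hertling [5] proved that the four operations cannot in general give an error of better than quadratic order, and a polynomial with no exact expression is exhibited in [6]. The closest positive results known to us concern neural networks. Interval universal approximation [7, 8] replaces a function by a nearby one and allows a fixed additive error. Monotone piecewise linear functions of one variable have exact ReLU networks [10], while $|x|$ has none [9]. Here the function is preserved identically, and the number of variables is arbitrary.

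Our theorems give no bound on the size of the expressions, so they do not conflict with the NP-hardness of range computation [11]. We do not classify the degenerate class.

There are five sections. Section 1 fixes the terminology. Section 2 contains the central representation theorem. Its converse and the theorem on arbitrarily small overestimation are proved in Section 3. Section 4 deals with the Bellman equation, and Section 5 with the obstruction for elementary functions.

## 1. Interval expressions

### 1.1. Basic definitions

Points of $\mathbb R^n$ are ordered coordinatewise. A *box* $\mathbf x=[\underline x,\overline x]$ is a product of compact intervals, possibly degenerate. Its *width* $w(\mathbf x)$ is the length of its longest edge. Throughout, $\mathbf D$ is a box with nonempty interior and $\Omega$ is an *open box*, i.e., a product of open intervals. A rational function is *regular* on a set if its denominator, in lowest terms, has no zero there. The range of $f$ on $\mathbf x$ is denoted by $f(\mathbf x)$.

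An *expression* is built from real constants and variables by the operations
$$G+H,\qquad G\cdot H,\qquad -G,\qquad 1/G .$$
Subtraction, division and powers are abbreviations; in particular, $x^2$ means $x\cdot x$. Any arithmetic program without branching unfolds into expressions. We denote expressions by capital letters and the rational functions they represent by the corresponding small letters.

The *interval value* $G(\mathbf x)$ is obtained by substituting intervals for the variables and performing each operation on sets. We call $G$ *admissible* on $\mathbf D$ if no interval containing zero is inverted in the computation of $G(\mathbf D)$. Then $G(\mathbf x)$ is defined and contains $g(\mathbf x)$ for every box $\mathbf x\subset\mathbf D$. An admissible expression is *exact on* $\mathbf D$ if
$$G(\mathbf x)=g(\mathbf x)\quad\text{for every box }\mathbf x\subset\mathbf D .$$
A rational function regular on $\Omega$ is *exactly computable on* $\Omega$ if for every $\mathbf D\subset\Omega$ it has an expression exact on $\mathbf D$.

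Exactness is preserved by freezing some variables and by invertible affine changes of individual variables.

### 1.2. Examples

**Example 1.1.** The range of $x+x^3$ on $[-\frac12,1]$ is $[-\frac58,2]$, whereas $x+x\cdot x\cdot x$ has the interval value $[-1,2]$. The identity
$$x+x^3=\tfrac18\big((1+x)^4-(1-x)^4\big)$$
gives an expression exact on $[-1,1]$, at the price of higher-degree terms that cancel. By Theorem 1, an exact expression on $[-1,1]$ exists for $\varepsilon x+x^3$ whenever $\varepsilon>0$. By Lemma 7, none exists for $\varepsilon=0$.

**Example 1.2.** The expression $x_1\cdot x_2$ is exact on every box, although its partial derivatives change sign. Thus the converse theorem needs some hypothesis.

## 2. Order-preserving expressions

### 2.1. The cone of monotone expressions

Let $\mathcal C=\mathcal C(\mathbf D)$ be the least set of polynomials that contains the constants and the variables and is closed under the following rules:

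- **(R1)** if $g,h\in\mathcal C$, then $g+h\in\mathcal C$;
- **(R2)** if $g,h\in\mathcal C$ are nonnegative on $\mathbf D$, then $gh\in\mathcal C$;
- **(R3)** if $g,h\in\mathcal C$ are nonpositive on $\mathbf D$, then $-gh\in\mathcal C$.

By induction, every $g\in\mathcal C$ is nondecreasing on $\mathbf D$, and its derivation is an expression with $G(\mathbf x)=[g(\underline x),g(\overline x)]$. This expression is exact. The set $\mathcal C$ is a convex cone, since $cg=c\,(g-m)+cm$, where $m=\min_{\mathbf D}g$.

Until the end of subsection 2.3 we assume, without loss of generality, that $\mathbf D=[0,1]^n$. Write $p\preceq q$ if $q-p\in\mathcal C$. This preorder ignores additive constants.

**Lemma 1.** *Let $g,h\in\mathcal C$.*

*(a) If $|g|\le a$ and $|h|\le b$ on $\mathbf D$, then $\pm gh\preceq bg+ah$.*

*(b) If $0\le g\le1$ on $\mathbf D$, then $-(1-g)^k\in\mathcal C$ and $\pm(1-g)^k\preceq kg$ for all $k\ge1$.*

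*Proof.* Both $(g+a)(h+b)$ and $-(g-a)(h-b)$ lie in $\mathcal C$, which gives (a).

Put $u=1-g$. Rule (R3) gives $-u^k\in\mathcal C$ by induction. Applying (a) to $-u^{k-1}$ and $-u$, we obtain, again by induction,
$$\pm u^k\preceq -u^{k-1}-u\preceq (k-1)g+g. \qquad\square$$

### 2.2. A Banach algebra

Norms defined by an order unit are a classical tool in the theory of positive polynomials; see Krivine [12] and Handelman [13]. Our cone is not closed under multiplication, but it still defines an algebra norm. Put $\ell=(x_1+\dots+x_n)/n$ and
$$N(p)=\inf\{t\ge0\mid \pm p\preceq t\ell\},\qquad \|p\|=|p(0)|+4N(p).$$

**Lemma 2.** *The function $\|\cdot\|$ is a finite submultiplicative norm on $\mathbb R[x_1,\dots,x_n]$, and $|p|\le\|p\|$ on $\mathbf D$.*

*Proof.* The function $N$ is subadditive and absolutely homogeneous. It vanishes on constants, and $N(x_i)\le n$. If both $t\ell\pm p$ are nondecreasing, then $|p(x)-p(0)|\le t$ on $\mathbf D$. Hence $|p|\le\|p\|$ there.

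Suppose $p(0)=q(0)=0$ and $N(p),N(q)<1$. The polynomials $g_\pm=(\ell\pm p)/2$ and $h_\pm=(\ell\pm q)/2$ lie in $\mathcal C$. They vanish at $0$, and $g_++g_-=h_++h_-=\ell$, so their values lie in $[0,1]$. Apply Lemma 1(a) to the four terms of $pq=(g_+-g_-)(h_+-h_-)$. This gives $\pm pq\preceq4\ell$.

By homogeneity, for all $p,q$ with $N(p),N(q)$ finite,
$$N(pq)\le |p(0)|N(q)+|q(0)|N(p)+4N(p)N(q).$$
Thus $\|pq\|\le\|p\|\,\|q\|$, and the norm is finite on all polynomials. $\square$

Let $\mathcal B$ be the complexification of the completion of this normed algebra. It is a commutative unital Banach algebra, with a norm that extends $\|\cdot\|$ [14].

**Lemma 3.** *The spectrum of each $x_i$ in $\mathcal B$ is contained in $[0,1]$.*

*Proof.* For $m\ge1$ we have $x_i^m\in\mathcal C$. By Lemma 1(b),
$$\|(1-x_i^m)^k\|\le1+4kN(x_i^m).$$
So $1-x_i^m$ has spectral radius at most $1$. A point $z$ of the spectrum of $x_i$ therefore satisfies $|1-z^m|\le1$ for all $m$. In particular, $\operatorname{Re}z^m\ge0$ and $|z|^m\le2$ for all $m$. The first condition forces $z\ge0$, and the second forces $z\le1$. $\square$

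Let $\mathcal H$ be the algebra of functions that are holomorphic near $\mathbf D$ in $\mathbb C^n$ and real on $\mathbf D$. A sequence *converges analytically* if it converges uniformly on some fixed complex neighbourhood of $\mathbf D$. By Lemma 3 we can define
$$\Theta g=\frac1{(2\pi i)^n}\oint\!\cdots\!\oint g(\zeta)\prod_{j=1}^n(\zeta_j-x_j)^{-1}\,d\zeta\ \in\ \mathcal B,$$
using contours that closely surround $[0,1]$. This is the usual holomorphic functional calculus [14]. It is an algebra homomorphism that fixes polynomials and turns analytic convergence into norm convergence. Evaluation at a point $x\in\mathbf D$ extends to a character of $\mathcal B$, and this character takes $\Theta g$ to $g(x)$.

Let $\mathcal K$ be the set of those $g\in\mathcal H$ for which $\Theta g$ lies in the closure of $\mathcal C$ in $\mathcal B$.

**Lemma 4.** *The set $\mathcal K$ is a convex cone containing $\mathcal C$. It is closed under analytic convergence and under the rules* (R1)–(R3).

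*Proof.* Only (R2) and (R3) need proof. Let $g,h\in\mathcal K$ be nonnegative on $\mathbf D$. Take $p_k,q_k\in\mathcal C$ with $p_k\to\Theta g$ and $q_k\to\Theta h$. Then $p_k\to g$ and $q_k\to h$ uniformly on $\mathbf D$. Adding constants that tend to zero, we may assume $p_k,q_k\ge0$. Now $p_kq_k\in\mathcal C$ and $p_kq_k\to\Theta(gh)$. Rule (R3) is treated in the same way. $\square$

### 2.3. The representation theorem

**Theorem 1.** *If all partial derivatives of a polynomial $f$ are positive on $\mathbf D$, then $f\in\mathcal C(\mathbf D)$. In particular, $f$ has a division-free expression exact on $\mathbf D$.*

*Proof. Step 1: smooth steps.* Let $s(t)=1/(1+e^{-t})$. We claim that $s(k(x_i-a))\in\mathcal K$ for all $k>0$ and $a\in\mathbb R$.

The function $u=e^{-k(x_i-a)}$ is a positive multiple of $\sum_j k^j(1-x_i)^j/j!$. So $-u\in\mathcal K$ by Lemmas 1(b) and 4. Choose $M>1+\max_{\mathbf D}u$ and put $v=1-(1+u)/M$. Then $v\in\mathcal K$ and $0<v<1$ on $\mathbf D$. The series
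$$\frac1{1+u}=\frac1M\sum_{j\ge0}v^j$$
converges analytically, which proves the claim.

*Step 2: unions of orthants.* If $g,h\in\mathcal K$ take values in $[0,1]$ on $\mathbf D$, then $gh$ and $1-(1-g)(1-h)$ lie in $\mathcal K$ and take values in $[0,1]$. These two operations are smooth versions of the operations of the Boolean semiring. Hence, for a finite set $\Lambda\subset\mathbb R^n$, the function
$$S_k(x)=1-\prod_{a\in\Lambda}\Big(1-\prod_{i=1}^n s\big(k(x_i-a_i)\big)\Big)$$
lies in $\mathcal K$, together with all its real translates. It is holomorphic, bounded and uniformly continuous on the tube $|\operatorname{Im}z_i|\le\pi/(2k)$, $i=1,\dots,n$.

For $\theta>0$ let $\gamma_\theta(z)=(2\pi\theta)^{-n/2}\exp(-\sum z_j^2/2\theta)$. On the tube, $S_k*\gamma_\theta$ is a uniform limit of convex combinations of translates of $S_k$. So $S_k*\gamma_\theta\in\mathcal K$.

For a bounded measurable $\varphi$ on $\mathbb R^n$, the convolution
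$$(\varphi*\gamma_\theta)(z)=\int\varphi(y)\gamma_\theta(z-y)\,dy$$
is entire. By dominated convergence,

$(*)$ if $\varphi_k\to\varphi$ boundedly almost everywhere, then $\varphi_k*\gamma_\theta\to\varphi*\gamma_\theta$ locally uniformly in $\mathbb C^n$.

As $k\to\infty$, the functions $S_k$ tend boundedly almost everywhere to the indicator of $U=\Lambda+\mathbb R^n_+$. Thus $1_U*\gamma_\theta\in\mathcal K$.

*Step 3: monotone functions.* Let $\varphi$ be bounded, continuous and nondecreasing on $\mathbb R^n$. Let $\varphi_k(x)$ be the maximum of $\inf\varphi$ and of the values $\varphi(a)$ at the points $a\le x$ of the grid $2^{-k}\mathbb Z^n\cap[-k,k]^n$.

Each $\varphi_k$ is a constant plus a nonnegative combination of indicators of the kind considered in Step 2. Moreover, $\varphi_k\to\varphi$ boundedly and pointwise. By $(*)$, we have $\varphi*\gamma_\theta\in\mathcal K$.

*Step 4: removing the Gaussian.* Choose $\varepsilon,\delta>0$ so that $g=f-\varepsilon\ell$ is nondecreasing on $\mathbf D'=[-\delta,1+\delta]^n$. Let $\varphi$ be the composition of $g$ with the nearest-point projection onto $\mathbf D'$. Step 3 applies to $\varphi$. Write
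$$\varphi*\gamma_\theta=g*\gamma_\theta+(\varphi-g)*\gamma_\theta .$$
The first term is a polynomial of degree at most $\deg g$, and its coefficients tend to those of $g$ as $\theta\to0$.

In the second term, $\varphi-g$ vanishes on $\mathbf D'$ and has polynomial growth. Suppose $\operatorname{Re}z\in[-\delta/2,1+\delta/2]^n$ and $|\operatorname{Im}z|\le\delta/4$ in the Euclidean norm. For $y\notin\mathbf D'$ we have $|\operatorname{Re}z-y|\ge\delta/2$, and hence
$$|\gamma_\theta(z-y)|\le(2\pi\theta)^{-n/2}\exp\big(-3|\operatorname{Re}z-y|^2/8\theta\big).$$
So the second term tends to zero uniformly for these $z$. Thus $\varphi*\gamma_\theta\to g$ analytically, and $g\in\mathcal K$.

*Step 5: absorbing the error.* Since $\Theta g=g$, there is $p\in\mathcal C$ with $N(g-p)<\varepsilon$. By the definition of $N$, we have $\varepsilon\ell+(g-p)\in\mathcal C$. Therefore
$$f=p+\big(\varepsilon\ell+g-p\big)\in\mathcal C. \qquad\square$$

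**Remark 2.1.** If $f$ and $\mathbf D$ are defined over $\mathbb Q$, rational constants suffice. Indeed, the proof can be run with $\mathbb Q[x]$, whose completion is again a real Banach algebra. The sign conditions in (R2) and (R3) are decided at two corners of $\mathbf D$. So an exact expression can be found by exhaustive search.

### 2.4. Rational functions

**Theorem 2.** *Let $f$ be a rational function regular on $\mathbf D$. If no partial derivative of $f$ vanishes anywhere on $\mathbf D$, then $f$ has an expression exact on $\mathbf D$. Only one quantity needs to be inverted.*

*Proof.* After changing the signs of some variables, all the derivatives are positive. Write $f=p_0/q$ with $q>0$ on $\mathbf D$.

Polynomials are dense in $C^1(\mathbf D)$. So there is a polynomial $r$ such that $g=qr$ is as close as we wish, in $C^1$, to a positive affine function with positive slopes. Thus $f=p/g$, where $p=p_0r$, and $g$ and its partial derivatives are positive on $\mathbf D$. By Theorem 1, the function $-1/g$ has an exact expression. Let $\mathbf J$ be its range on $\mathbf D$.

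For small $\eta>0$, the function
$$f(x)+\eta\Big(y+\frac1{g(x)}\Big)=-p(x)y+\big(1+yg(x)\big)\frac{p(x)+\eta}{g(x)}$$
has positive partial derivatives on $\mathbf D\times\mathbf J$. Replace the last fraction by a sufficiently $C^1$-close polynomial. We obtain a polynomial $\phi(x,y)$ with positive partial derivatives on $\mathbf D\times\mathbf J$, and
$$\phi\big(x,-1/g(x)\big)=f(x)$$
identically.

Theorem 1 gives an exact expression for $\phi$ on $\mathbf D\times\mathbf J$. Substitute for $y$ the exact expression for $-1/g$. All the functions involved are nondecreasing, so the interval value on $\mathbf x$ is $[f(\underline x),f(\overline x)]$. $\square$

## 3. Exact and nearly exact expressions

### 3.1. Consequences of exactness

**Lemma 5.** *Let $G$ be $H+H'$, $-H$, $1/H$ or $H\cdot H'$. In the last case assume that $h'$ has no zero on $\mathbf x$. Let $\sigma$ be $1$, $-1$, $-1$ or $\operatorname{sign}h'$, respectively. If $G(\mathbf x)=g(\mathbf x)$, then $H(\mathbf x)=h(\mathbf x)$. Moreover, $\sigma h$ attains its maximum (minimum) on $\mathbf x$ at every point where $g$ does.*

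*Proof.* Let $b$ maximize $g$ on $\mathbf x$. In the last operation of the computation of $g(b)$, replace $h(b)$ by any $t\in H(\mathbf x)$. The result lies in $G(\mathbf x)$, so it is at most $g(b)$. The operation is strictly increasing in $\sigma t$, hence $\sigma t\le\sigma h(b)$. Minima are treated in the same way. $\square$

**Lemma 6.** *Let $G=H\cdot H'$ and $G(\mathbf x)=[g(a),g(b)]$, where $a,b\in\mathbf x$ and $g(a)<0<g(b)$. If $h(a)$ and $h(b)$ have the same sign, then $h(a)=h(b)$.*

*Proof.* We may assume $h(a),h(b)>0$, so that $h'(a)<0<h'(b)$. Let $u$ be the upper bound of $H(\mathbf x)$. Both $uh'(a)$ and $uh'(b)$ lie in $G(\mathbf x)$. This gives $u\le h(a)$ and $u\le h(b)$, and the reverse inequalities are automatic. $\square$

The next lemma is close in spirit to the lower bound of [5].

**Lemma 7.** *Let $G$ be exact on $\mathbf D$. On any open segment in $\mathbf D$ parallel to a coordinate axis, $g$ is either constant or has a nowhere vanishing derivative.*

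*Proof.* Freezing variables, assume $n=1$. Let $x_0$ be an interior point and put $\mathbf x_t=[x_0-t,x_0+2t]$. For a subexpression $H$ write
$$H(\mathbf x_t)=h(x_0)+[-L,U].$$
Then $L,U\ge0$, and both tend to zero as $t\to0$. We claim that
$$\max(L,U)\le(2+o(1))\min(L,U).\tag{1}$$

This holds for constants and the variable, and is preserved by addition and negation. Inversion interchanges $L$ and $U$ and multiplies each by $h(x_0)^{-2}(1+o(1))$. For a product of $c_1+[-L_1,U_1]$ and $c_2+[-L_2,U_2]$ we may assume $c_1\ge c_2\ge0$. There are three cases.

- If $c_2>0$, then $L=(1+o(1))(c_1L_2+c_2L_1)$, and likewise for $U$.
- If $c_1>c_2=0$, then $(L,U)=(c_1+U_1)(L_2,U_2)$ for small $t$.
- If $c_1=c_2=0$, then $U=\max(U_1U_2,L_1L_2)$ and $L=\max(U_1L_2,L_1U_2)$.

In each case (1) is preserved.

Now suppose that $g(x)-g(x_0)\sim c(x-x_0)^m$ with $c\ne0$ and $m\ge2$. Consider $L$ and $U$ for the true range. If $m$ is even, exactly one of them is zero. If $m$ is odd, the ratio of the larger to the smaller tends to $2^m$. Both contradict (1). $\square$

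### 3.2. A criterion of exactness

Let $f$ depend on $x_i$. Regard the numerator of $\partial_if$ as a polynomial in $x_i$, and let $c_i$ be the greatest common divisor of its coefficients. This is a polynomial in the other variables.

**Theorem 3.** *Let $f$ be regular on $\Omega$ and depend on all its variables. Assume that either*

*(a) no $\partial_if$ takes both signs on $\Omega$, or*

*(b) no $c_i$ takes both signs on $\Omega$.*

*Then $f$ is exactly computable on $\Omega$ if and only if none of its partial derivatives vanishes anywhere on $\Omega$.*

*Proof.* Sufficiency is Theorem 2. Suppose $f$ is exactly computable.

*Case (a).* We may assume that $f$ is nondecreasing. It suffices to prove the following assertion by induction on $G$.

> If $G$ is exact on $\mathbf D$, and $g$ or $-g$ is nondecreasing in the interior of $\mathbf D$, then each $\partial_ig$ is identically zero or has no zero in the interior.

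Suppose Lemma 5 applies to an operand $H$ on all interior boxes. Then $H$ is exact on them, and $\sigma h$ is monotone in the same direction as $g$. By induction, applied on interior boxes, the contribution of $H$ to $\partial_ig$ in the chain rule is identically zero or has no zero. Contributions of different operands cannot have opposite signs.

This settles sums, negations and inverses. It also settles products in which a factor represents a constant, and products with no zero in the interior.

It remains to exclude $g=hh'$ with $h,h'$ nonconstant and $g(p)=0$ at an interior point. Say $g$ is nondecreasing. It is not identically zero, so it cannot vanish on a box with nonempty interior. Hence $g(a)<0<g(b)$ whenever $a<p<b$ in all coordinates.

One of the factors, say $h$, has the same sign at $a$ and $b$, and this persists for nearby pairs. Lemma 6 gives $h(a)=h(b)$ on an open set of pairs $(a,b)$. So $h$ is constant, a contradiction.

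*Case (b).* Write the numerator of $\partial_if$ as $c_iP_i$, and let $x'$ denote the variables other than $x_i$. The coefficients of $P_i$ are coprime, so their common zero set $T\subset\mathbb R^{n-1}$ has codimension at least two.

By Lemma 7, a zero of $P_i$ in $\Omega$ has either $x'\in T$, or $x'\notin T$ and $c_i(x')=0$. Over each $x'$ of the second kind there are finitely many zeros. Hence the zero set of $P_i$ in $\Omega$ has dimension at most $n-2$ and does not disconnect $\Omega$. So $P_i$ does not take both signs, and case (a) applies. $\square$

**Corollary.** *The criterion of Theorem 3 holds for all nonconstant rational functions of one variable. It also holds for all polynomials of degree $d$ in which the monomials $x_1^d,\dots,x_n^d$ are present.*

Indeed, in these cases the $c_i$ are constants.

### 3.3. Arbitrarily small overestimation

We now drop monotonicity. The idea is to double the variables and to admit improper intervals, as in Kaucher's arithmetic [15], whose idempotent analog is constructed in [1]. The auxiliary function $\Psi$ below is the tight decomposition function of Yang and Ozay [16].

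**Theorem 4.** *Let $f$ be any rational function regular on $\mathbf D$, and let $\varepsilon>0$. There is an expression $F$ representing $f$ and admissible on $\mathbf D$ such that*
$$f(\mathbf x)\subset F(\mathbf x)\subset f(\mathbf x)+\varepsilon\,w(\mathbf x)\,[-1,1]$$
*for all boxes $\mathbf x\subset\mathbf D$. If $f$ is a polynomial, no division is needed.*

*Proof.* Extend $f$ from a neighbourhood of $\mathbf D$ to a smooth compactly supported function. For $a,b\in\mathbb R^n$ put
$$\Psi(a,b)=Q_1\cdots Q_nf .$$
Here $Q_i$ is the maximum over $x_i\in[b_i,a_i]$ if $b_i\le a_i$, and the minimum over $x_i\in[a_i,b_i]$ otherwise.

Each $Q_i$ preserves order and commutes with the addition of constants. It is nondecreasing in $a_i$ and nonincreasing in $b_i$. Hence $\Psi$ is Lipschitz, nondecreasing in $a$ and nonincreasing in $b$, and
$$f(\mathbf x)=[\Psi(\underline x,\overline x),\Psi(\overline x,\underline x)].$$

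Fix $x\in\mathbf D$ and put $f_i^\pm=\max(\pm\partial_if(x),0)$. Compare $f$ with its linearization at $x$. For $(a,b)$ within distance $\rho$ of $(x,x)$ in the maximum norm, we get
$$\Psi(a,b)=f(x)+\sum_i\big(f_i^+(a_i-x_i)-f_i^-(b_i-x_i)\big)+O(\rho^2).\tag{2}$$
Here and below, the implied constants depend only on $f$ and $\mathbf D$.

Let $\tau>0$ be small. Convolve $\Psi$ with a fixed nonnegative mollifier scaled to radius $\tau^3$. Then approximate the result within $\tau^3$ in $C^1(\mathbf D\times\mathbf D)$ by a polynomial $P$. On $\mathbf D\times\mathbf D$ we have
$$P=\Psi+O(\tau^3),\qquad \partial_{a_i}P\ge-\tau^3,\qquad \partial_{b_i}P\le\tau^3 .$$
Use (2) with $\rho=2\tau^2$. Its error term contributes $O(\tau^4/\tau^3)$ to the derivatives of the convolution. So, within distance $\tau^2$ of $(x,x)$,
$$\partial_{a_i}P=f_i^++O(\tau),\qquad \partial_{b_i}P=-f_i^-+O(\tau).\tag{3}$$
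In particular, $e(x)=f(x)-P(x,x)$ satisfies $e=O(\tau^3)$ and $\nabla e=O(\tau)$ on $\mathbf D$.

For a sufficiently large constant $c$, independent of $\tau$, define the rational function
$$\Phi(a,b)=P(a,b)+e(a)+c\tau\sum_i(a_i-b_i).$$
It satisfies $\partial_{a_i}\Phi>0$ and $\partial_{b_i}\Phi<0$ on $\mathbf D\times\mathbf D$. Also, $\Phi(x,x)=f(x)$, and (3) holds for $\Phi$ as well.

By Theorem 2, or Theorem 1 for polynomials, $\Phi$ has an exact expression on $\mathbf D\times\mathbf D$. Substitute $x$ for both $a$ and $b$. This gives an expression $F$ representing $f$, with
$$F(\mathbf x)=[\Phi(\underline x,\overline x),\Phi(\overline x,\underline x)].$$

Let $w=w(\mathbf x)$. If $w\ge\tau^2$, then
$$\Phi(\overline x,\underline x)=\max_{\mathbf x}f+O(\tau^3)+O(\tau w)=\max_{\mathbf x}f+O(\tau w).$$

If $w<\tau^2$, fix $x\in\mathbf x$. Define a vertex $v$ by $v_i=\overline x_i$ if $\partial_if(x)\ge0$, and $v_i=\underline x_i$ otherwise. In passing from $(v,v)$ to $(\overline x,\underline x)$, we change $a_i$ only if $f_i^+=0$, and $b_i$ only if $f_i^-=0$. By (3),
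$$\Phi(\overline x,\underline x)=f(v)+O(\tau w)\le\max_{\mathbf x}f+O(\tau w).$$

The lower bound is estimated in the same way. It remains to take $\tau$ small. $\square$

## 4. Application to the Bellman equation

### 4.1. Preliminaries

A component of the solution of a linear system is fractional-linear in each coefficient, and in general it falls into the class left out by Theorem 3. We need one more necessary condition.

**Lemma 8.** *Let $g(t,y)$, with $t\in\mathbb R$ and $y\in\mathbb R^m$, have an expression exact on a box $\mathbf T\times\mathbf Y$ with nonempty interior. Let $Z$ be a smooth hypersurface in the interior of $\mathbf Y$ whose normal vectors have no zero components. Suppose $g(t,y)$ is independent of $t$ for each $y\in Z$.*

*Then there is a nonempty open part $Z'$ of $Z$ such that, for each $j$, the rational functions*
$$t\mapsto\partial_{y_j}g(t,y),\qquad y\in Z',$$
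*span a finite-dimensional space.*

*Proof.* Shrink $\mathbf T$, $\mathbf Y$ and $Z$ finitely many times, so that the function represented by each subexpression either vanishes on $\mathbf T\times Z$ or has no zero on $\mathbf T\times\mathbf Y$. We prove the conclusion, with $Z'=Z$, by induction for every subexpression $G$ that satisfies the hypotheses. It is clear for constants and variables.

Suppose $G$ is a sum, a negation, an inverse, or a product of factors with no zeros. By Lemma 5, its operands are exact and are constant on the segments $\mathbf T\times\{y\}$, $y\in Z$. The coefficients in the chain rule are then independent of $t$ on these segments, and the induction hypothesis gives the result.

Now let $G=H\cdot H'$, with $h'=0$ on $\mathbf T\times Z$. On this set,
$$\nabla_yg=h\,\nabla_yh'.\tag{4}$$
If $h$ or $\nabla_yh'$ vanishes identically there, we are done. Otherwise $h$ has no zeros, so $H'$ is exact by Lemma 5, and the induction hypothesis applies to it.

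Take an interior point of $\mathbf T\times Z$ at which $\nabla_yh'\ne0$. This gradient is normal to $Z$, so all its components are nonzero. Consider a short segment that is parallel to a $y_k$-axis and crosses $\mathbf T\times Z$ near this point. On it $g$ is strictly monotone and changes sign. By Lemma 6, $h$ has equal values at its two ends.

Varying the segment, we find that $\partial_{y_k}h=0$ on an open set, and hence identically. This holds for every $k$, so $h$ depends on $t$ alone. Now (4) completes the induction. $\square$

### 4.2. Exact direct methods

Consider the real Bellman equation
$$X=AX+B,\qquad A\in\mathrm{Mat}_{nn}(\mathbb R),\quad B\in\mathbb R^n .$$
Its solution is $X=A^*B$, where $A^*=(E-A)^{-1}$ and $E$ is the identity matrix.

By a *direct method* we mean an arithmetic program without branching that computes $X$. Gauss elimination with fixed pivots and fixed preconditioners is an example. The method is exact on a box of data if, for every subbox $(\mathbf A,\mathbf B)$, its interval version returns the least box containing the united solution set.

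The results of [1, 3] concern exactness for nonnegative data with $\rho(\overline A)<1$. The following theorem treats all sign patterns and gives the converse.

**Theorem 5.** *Let $n\ge3$, and let $\Omega$ be an open box of pairs $(A,B)$ on which $E-A$ is invertible. The following conditions are equivalent:*

*(i) for every box $\mathbf D\subset\Omega$ there is a direct method exact on $\mathbf D$;*

*(ii) no entry of $A^*$ and no entry of $A^*B$ vanishes anywhere on $\Omega$.*

*Proof.* We use the variables $M=E-A$ and $B$, and put $W=M^{-1}=(w_{ij})$. Then
$$\frac{\partial X_k}{\partial b_p}=w_{kp},\qquad
\frac{\partial X_k}{\partial m_{pq}}=-w_{kp}X_q,\qquad
\frac{\partial w_{ki}}{\partial m_{pq}}=-w_{kp}w_{qi}.\tag{5}$$
Thus (ii) implies (i) by Theorem 2.

Assume (i), and suppose that (ii) fails. The entries of $(W,X)$ are local coordinates on $\Omega$. So we can choose a point at which one of these coordinates vanishes and the others are in general position, in particular nonzero. We work near this point.

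If $m_{ij}$ is increased by $t$, the Sherman–Morrison formula gives
$$X_k(t)=X_k-\frac{t\,w_{ki}X_j}{1+tw_{ji}},\qquad
w_{kp}(t)=w_{kp}-\frac{t\,w_{ki}w_{jp}}{1+tw_{ji}}.\tag{6}$$
Quantities written without the argument $t$ are taken at $t=0$. In both cases below we apply Lemma 8 to $X_k$, freezing all data other than $t$ and $y$.

*Case 1: the vanishing coordinate is $X_k$.* Let $t$ be the increment of $m_{1k}$. Let $y$ consist of $B$ and the entries of $M$ outside column $k$. Put $Z=\{y\mid X_k=0\}$.

By (5), $Z$ is smooth and its normal has no zero components. By (6), we have $X_k(t)=0$ on $Z$, and
$$\frac{\partial X_k}{\partial b_1}(t)=\frac{w_{k1}}{1+tw_{k1}}.$$
The gradient of $w_{k1}$ in $y$ is nonzero and has zero $B$-components, so it is not normal to $Z$. Hence $w_{k1}$ takes infinitely many values on every nonempty open part of $Z$. Fractions with distinct poles are linearly independent, and this contradicts Lemma 8.

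*Case 2: the vanishing coordinate is $w_{ki}$.* Fix $j\ne k$, and let $t$ be the increment of $m_{ij}$. Let $y=(m_{pq})_{p\ne i,\,q\ne k}$ and $Z=\{y\mid w_{ki}=0\}$.

The normal $(w_{kp}w_{qi})$ has no zero components. By (6), $X_k$ and all $w_{kp}$ are independent of $t$ on $Z$. For $p\ne i$ we have on $Z$
$$\frac{\partial X_k}{\partial m_{pj}}(t)=-\frac{w_{kp}X_j}{1+tw_{ji}}.$$
The gradient of $w_{ji}$ in $y$ is $-(w_{jp}w_{qi})$. Since $n\ge3$, the rows $(w_{jp})_{p\ne i}$ and $(w_{kp})_{p\ne i}$ have at least two entries. In general position they are not proportional. So this gradient is not normal to $Z$, and we contradict Lemma 8 as before. $\square$

**Remark 4.1.** Case 1 uses only $n\ge2$. Thus, even on a small box of M-matrices $E-A$, no direct method is exact on a box of right-hand sides that contains $0$ in its interior. For $n=2$ we do not decide whether the condition on $A^*$ is necessary.

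When (ii) fails, Theorem 4 still applies to each component of $X$.

**Corollary.** *Let $E-A$ be invertible for all $A\in\mathbf A$, let $\mathbf B$ be any interval vector, and let $\varepsilon>0$. There is a direct method whose interval version breaks down on no subbox of $(\mathbf A,\mathbf B)$. On each subbox it overestimates every bound of the united solution set by at most $\varepsilon$ times the width of that subbox.*

## 5. A limitation: Elementary functions

Theorems 2 and 4 do not follow from approximation arguments alone: they depend on the algebraic nature of the function. Let us admit $\exp$ and $\log$ as further operations, each with its exact interval extension, and require the argument of $\log$ to be a positive interval.

**Theorem 6.** *Let $F$ be any such expression that represents $f(x)=2x-e^x$ and is admissible near $0$. Then*
$$\lim_{t\to0}\frac{w\big(F([-t,t])\big)}{w\big(f([-t,t])\big)}\ge3,$$
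*although $f'(0)=1$.*

*Proof.* By induction, the bounds of $G([-t,t])$ are $g(0)\pm\omega(G)t+O(t^2)$. Here $\omega$ vanishes on constants, $\omega(x)=1$, and
$$\omega(G+H)=\omega(G)+\omega(H),\qquad \omega(GH)=|g(0)|\,\omega(H)+|h(0)|\,\omega(G).$$
For a unary operation $\phi$ we have $\omega(\phi(G))=|\phi'(g(0))|\,\omega(G)$. We must show that $\omega(F)\ge3$.

We use the following theorem of Ax [17]. If $r\ge1$ and the analytic germs $y_1,\dots,y_r$ are linearly independent over $\mathbb Q$ modulo constants, then the $y_j$ and $e^{y_j}$ generate a field of transcendence degree at least $r+1$ over the constants.

Starting from $\mathbb R(x)$, adjoin first $e^x$ and then, in order, the germs of the exponentials and logarithms that occur in $F$. Each step adjoins one member of a pair $(y,e^y)$ whose other member is already present. We maintain two properties:

- the transcendence degree is $1+r$, where $r$ is the dimension over $\mathbb Q$, modulo constants, of the span of the $y$'s used so far;
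- the field has an $\mathbb R$-derivation $\delta$ with $\delta x=1$ and $\delta e^y=-e^y\delta y$ for all pairs used so far.

If the new $y$ is independent of the previous ones, Ax's theorem shows that the adjoined element is transcendental. Its image under $\delta$ can then be prescribed as required.

Otherwise $y=c+\sum q_jy_j$, with $c\in\mathbb R$ and $q_j\in\mathbb Q$. The extension is algebraic, so $\delta$ extends uniquely. The required relation follows by applying $\delta$ to
$$(e^y)^m=e^{mc}\prod_j(e^{y_j})^{mq_j},$$
where $m$ is a common denominator of the $q_j$.

Thus $\delta$ obeys the usual rules of differentiation, except for a change of sign at each $\exp$ and $\log$. By induction, $\delta g$ is analytic at $0$ and $|\delta g(0)|\le\omega(G)$ for every subexpression $G$ of $F$. But $\delta f=2+e^x$, so $\omega(F)\ge3$. $\square$
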